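# A Short Error Analysis for the Implicit Euler Discretization of Affine Optimal Control Problems with Index Two DAEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Martens and Schneider on optimal control problems with an index two differential algebraic equation, box constraints on the control, and free end state, in which the control and the algebraic state appear linearly. The theorem assumes smooth data, linear growth of the switching function of a local solution at its zeros, and a lower bound for the second variation. It states that, for small mesh sizes, the implicit Euler discretization has a local solution with unique multipliers whose error is of order one, the control error being measured in $L_1$. First, we eliminate the algebraic variables, so that the continuous and the discrete state and adjoint equations become one system in which the mesh size only rounds the time argument. Then, a contraction estimate shows that the gradients of the two reduced objectives differ by a term of order one. Finally, we combine this with the quadratic growth of the continuous objective.

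*2020 Mathematics Subject Classification.* 49J15, 49K15, 49M25, 34A09.

*Key words and phrases.* Optimal control, bang-bang control, differential-algebraic equation, implicit Euler method, quadratic growth.

## 1. Introduction

A direct method replaces an optimal control problem by a finite dimensional program on a time grid. To justify this near a given local solution, one has to show two things:

(i) The program has a local minimizer close to that solution.

(ii) The minimizer and its multipliers converge at a known rate.

Martens and Schneider [15, Theorem 3.4] established both, with order one, for the implicit Euler discretization of affine problems with index two differential algebraic equations (DAEs) and bang-bang solutions. The purpose of this paper is to prove their theorem, under the same assumptions and in the same norms, by a much shorter argument.

For ordinary differential equations (ODEs) and sufficiently regular optimal controls, error estimates for the Euler method can be found in Dontchev and Hager [6, 7] and Malanowski et al [12]. Martens and Gerdts [13] treated index two DAEs. They introduced the discrete index reduction that makes the discrete multipliers comparable with the continuous ones.

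Bang-bang solutions call for other techniques. Linear and linear-quadratic problems were studied by Veliov [19], by Alt et al [1, 3] and, for DAEs, by Martens and Gerdts [14]. For nonlinear control-affine ODEs, Alt et al [2] derived Hölder estimates from a growth condition on the objective, and order one from a stronger second order condition. Osmolovskii and Veliov [17] obtained order one from strong metric sub-regularity of the optimality system. For elliptic equations, Casas et al [5] and Jork [11] work with reduced objectives and growth conditions in $L_1$. In particular, [5, Theorem 2.8] bounds the control error by the error in the reduced gradient and an approximation term. Among earlier arguments, these are the closest to ours.

The proof in [15] has four parts. It establishes strong metric sub-regularity of the optimality system, constructs discrete feasible points by an abstract existence theorem from [7], proves convergence of the multipliers, and estimates the residuals. We replace these parts by three observations.

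(i) After the algebraic variables are eliminated with the mean value of the constraint Jacobian over one step, the continuous and the discrete equations have *the same* right hand sides. One contraction estimate then gives existence, uniqueness, and all bounds for states and multipliers.

(ii) These right hand sides are affine in the control, so the discrete switching function depends only on the cell averages of the control. No regularity of the optimal control is needed.

(iii) Consequently, the difference of the two reduced objectives has a Lipschitz constant of order $h$. Such a perturbation moves a minimizer with quadratic growth by at most a multiple of $h$.

Several ingredients are known. The mean value Jacobian appears in existence proofs for discretized index two DAEs, see Hairer and Wanner [10, Chapter VII], and as a discrete gradient, see McLachlan et al [16]. The principle in (iii) is that of Bonnans and Shapiro [4, Proposition 4.32]. Increment formulas like (5.1) go back to Rozonoer [18], and the growth property of Lemma 5.2 is known, cf. [17] and [15, (3.14)]. Our contribution is the common system in (i) and its combination with (ii) and (iii). We prove all of these ingredients in the form needed here, and no result of [15] is used.

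Section 2 describes the problem and its discretization, and Section 3 contains the assumptions and the main result (Theorem 3.2). In Section 4, we analyze the common system. In Section 5, we compute the gradients of the reduced objectives and prove quadratic growth. Theorem 3.2 is proved in Section 6. The proofs of two elementary lemmas are collected in Appendix A.

**Notations.** We write $|\cdot|$ for the Euclidean norm. The spaces $L_1^n$, $L_\infty^n$, and $W_{1,1}^n$ of functions $[0,1]\to\mathbb R^n$ carry the norms $\|w\|_1$, $\|w\|_\infty$, and $\|w\|_{1,1}=\|w\|_1+\|\dot w\|_1$. Note that $\|w\|_\infty\le\|w\|_{1,1}$. We set $\langle v,w\rangle=\int_0^1v^\top w\,\mathrm dt$. The generic constant $\Gamma$ and the constants in $O(\cdot)$ do not depend on the mesh size, the time, or the controls under consideration. The argument $[t]$ means evaluation along the reference solution. Relations between measurable functions hold almost everywhere.

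## 2. The Continuous Problem and Its Discretization

### 2.1. The Continuous DAE Optimal Control Problem

Let $U=\{u\in\mathbb R^{n_u}\mid b_\ell\le u\le b_u\}$ with $b_\ell<b_u$, and let $\mathcal U$ be the set of measurable functions $[0,1]\to U$. On $X=W_{1,1}^{n_x}\times L_1^{n_y}\times L_1^{n_u}$ we consider

$$
\begin{aligned}
&\text{Minimize}&&\int_0^1f_0(x,y,u)\,\mathrm dt\\
&\text{subject to}&&\dot x=f(x,y,u),\quad g(x)=0,\quad D(x(0)-x^0)=0,\quad u\in\mathcal U,
\end{aligned}\tag{OCP}
$$

where $g\colon\mathbb R^{n_x}\to\mathbb R^{n_y}$, $D\in\mathbb R^{(n_x-n_y)\times n_x}$, and

$$
f_0(x,y,u)=p(x)+q(x)^\top y+r(x)^\top u,\qquad f(x,y,u)=a(x)+B(x)y+C(x)u .
$$

Local solutions are understood in the norm of $X$. The Hamilton function is

$$
\mathcal H(x,y,u,\lambda,\mu)=f_0(x,y,u)+\lambda^\top f(x,y,u)+\mu^\top g'(x)f(x,y,u).\tag{2.1}
$$

The necessary conditions for a local solution $(\hat x,\hat y,\hat u)$, with multipliers $\hat\lambda\in W_{1,1}^{n_x}$ and $\hat\mu\in L_1^{n_y}$, are

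$$
0=\dot{\hat\lambda}(t)+\nabla_x\mathcal H[t],\qquad0=\nabla_y\mathcal H[t],\qquad\hat\lambda(1)=0,\tag{2.2}
$$

$$
0\in\nabla_u\mathcal H[t]+\mathcal N_U(\hat u(t)),\tag{2.3}
$$

where $\mathcal N_U$ is the normal cone to $U$. Under (A1) and (A2) below, such multipliers exist. See [9, Theorem 3.1.11], or Remark 6.1(i) for a direct argument.

### 2.2. Implicit Euler Discretization of Problem (OCP)

Let $h=1/N$, $t_i=ih$, and $w_i'=(w_i-w_{i-1})/h$. The discretized problem is

$$
\begin{aligned}
&\text{Minimize}&&h\sum_{i=1}^Nf_0(x_i,y_i,u_i)\\
&\text{subject to}&&x_i'=f(x_i,y_i,u_i),\quad u_i\in U,&&i=1,\dots,N,\\
&&&g(x_i)=0,&&i=0,\dots,N,\\
&&&D(x_0-x^0)=0 .
\end{aligned}\tag{DOCP}
$$

Following [13, 15], we use the Hamilton function

$$
\mathcal H_h=f_0+\lambda^\top f+\mu^\top\tilde g_h,\qquad\tilde g_h(x,y,u)=\frac{g(x)-g(x-hf(x,y,u))}h,\tag{2.4}
$$

and the alternative necessary conditions

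$$
0=\lambda_i'+\nabla_x\mathcal H_h,\qquad0=\nabla_y\mathcal H_h,\qquad\lambda_N=0,\tag{2.5}
$$

$$
0\in\nabla_u\mathcal H_h+\mathcal N_U(u_i),\tag{2.6}
$$

with derivatives taken at $(x_i,y_i,u_i,\lambda_{i-1},\mu_{i-1})$, $i=1,\dots,N$. We identify $(x_i)$ and $(\lambda_i)$ with their continuous, piecewise linear interpolants. The functions $y,u,\mu$ take the values $y_i,u_i,\mu_{i-1}$ on the cell $(t_{i-1},t_i]$.

It is convenient to regard (OCP) as the case $h=0$, with $\tilde g_0=g'f$ and $\mathcal H_0=\mathcal H$. For a continuous function $w$ we define

$$
w^-(t)=w(t_{i-1}),\quad w^+(t)=w(t_i)\quad\text{on }(t_{i-1},t_i]\quad\text{if }h>0,\qquad w^-=w^+=w\quad\text{if }h=0,
$$

and we write $w^\pm$ for the pair $(w^-,w^+)$. In both problems, the objective is then $\int_0^1f_0(x^+,y,u)\,\mathrm dt$ and the dynamic is $\dot x=f(x^+,y,u)$. Both (2.2) and (2.5) become

$$
0=\dot\lambda+\nabla_x\mathcal H_h(x^+,y,u,\lambda^-,\mu),\qquad0=\nabla_y\mathcal H_h(x^+,y,u,\lambda^-,\mu),\qquad\lambda(1)=0.\tag{2.7}
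$$

## 3. Assumptions and Main Result

We work under the four assumptions of [15].

**(A1)** $(\hat x,\hat y,\hat u)$ is a local solution of (OCP). A convex compact set $\mathcal M$ contains the closed unit ball around $\hat x(t)$ for every $t\in[0,1]$. On $\mathcal M$, the functions $p,q,r,a,B,C$ have Lipschitz continuous derivatives up to order two, and $g$ up to order three.

**(A2)** The matrices $g'(\hat x(t))B(\hat x(t))$, $t\in[0,1]$, and $\begin{pmatrix}g'(\hat x(0))\\D\end{pmatrix}$ are non-singular.

By (A2), the equation $\nabla_y\mathcal H[t]=0$ determines $\hat\mu$ as a continuous function of $(\hat x,\hat\lambda)$. Hence the switching function $\hat\sigma(t)=\nabla_u\mathcal H[t]$ is continuous.

**(A3)** There are $\varsigma,\rho>0$ such that $\hat\sigma_j(s)=0$ implies $|\hat\sigma_j(t)|\ge\varsigma|t-s|$ for all $t\in[0,1]$ with $|t-s|\le\rho$.

The following consequence is well known, cf. [8, Lemma 3.3] and [5, Theorem 2.3]. It is proved in Appendix A.1.

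**Lemma 3.1.** *Let (A1)–(A3) be satisfied. Then there is $\eta_1>0$ with*

$$
\langle\hat\sigma,u-\hat u\rangle\ge\eta_1\|u-\hat u\|_1^2\qquad\text{for all }u\in\mathcal U.\tag{3.1}
$$

The last assumption concerns the quadratic form

$$
\mathcal P(\delta x,\delta y,\delta u)=\int_0^1\tfrac12\,\delta x^\top\nabla^2_{xx}\mathcal H[t]\,\delta x+\delta x^\top\big(\nabla^2_{xy}\mathcal H[t]\,\delta y+\nabla^2_{xu}\mathcal H[t]\,\delta u\big)\,\mathrm dt .
$$

**(A4)** For some constant $\eta_1$ with property (3.1), there is $\eta_2\in(0,\eta_1)$ such that $2\mathcal P(\delta x,\delta y,\delta u)\ge-\eta_2\|\delta u\|_1^2$ for all $(\delta x,\delta y,\delta u)\in X$ with

$$
\delta\dot x=f_x'[t]\,\delta x+B[t]\,\delta y+C[t]\,\delta u,\quad g'[t]\,\delta x=0,\quad D\,\delta x(0)=0,\quad\delta u\in\mathcal U-\hat u.\tag{3.2}
$$

The main result is [15, Theorem 3.4]. As in that paper, the discrete solution is a local one, and we make its neighborhood of optimality explicit.

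**Theorem 3.2.** *Let (A1)–(A4) be satisfied. Then there are $\nu,\varepsilon>0$ and $\Gamma\ge0$, independent of $h$, such that the following holds for all sufficiently small $h=1/N$. The objective of (DOCP) attains its minimum over the feasible points with*

$$
\|x-\hat x\|_\infty\le\nu,\qquad\|u-\hat u\|_1\le\varepsilon.\tag{3.3}
$$

*Every such minimizer $(\hat x_h,\hat y_h,\hat u_h)$ is a local solution of (DOCP) and has unique multipliers $(\hat\lambda_h,\hat\mu_h)$ satisfying (2.5), (2.6). Moreover,*

$$
\|\hat x_h-\hat x\|_{1,1}+\|\hat y_h-\hat y\|_1+\|\hat u_h-\hat u\|_1+\|\hat\lambda_h-\hat\lambda\|_{1,1}+\|\hat\mu_h-\hat\mu\|_\infty\le\Gamma h.\tag{3.4}
$$

## 4. A Common System for States and Multipliers

In this section, we fix a control and solve the state and adjoint equations, for $h=0$ and $h>0$ at once.

### 4.1. Elimination of the Algebraic Variables

For a pair $x^\pm=(x^-,x^+)$ of points in $\mathcal M$, let $G(x^\pm)$ and $W(x^\pm,\mu)$ be the mean values of $g'$ and $\nabla^2(\mu^\top g)$ over the segment from $x^-$ to $x^+$. Then $G(x,x)=g'(x)$ and

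$$
g(x^+)-g(x^-)=G(x^\pm)(x^+-x^-),\qquad\big(g'(x^+)-g'(x^-)\big)^\top\mu=W(x^\pm,\mu)(x^+-x^-).\tag{4.1}
$$

By (A2) and compactness, we can fix $\nu\in(0,\frac14]$ with two properties. First, $G(x^\pm)B(x^+)$ and $g'(x^-)B(x^+)$ are non-singular on the compact set

$$
\mathcal K=\big\{x^\pm\ \big|\ |x^--\hat x(t)|\le2\nu\text{ and }|x^+-\hat x(t)|\le2\nu\text{ for some }t\in[0,1]\big\}.
$$

Second, $\begin{pmatrix}G(\hat x(0),\xi)\\D\end{pmatrix}$ is non-singular for $|\xi-\hat x(0)|\le\nu$.

For $x^\pm\in\mathcal K$ we define

$$
\begin{aligned}
Y(x^\pm,u)&=-\big(G(x^\pm)B(x^+)\big)^{-1}G(x^\pm)\big(a(x^+)+C(x^+)u\big),\\
M(x^\pm,\lambda)&=-\big(g'(x^-)B(x^+)\big)^{-\top}\big(q(x^+)+B(x^+)^\top\lambda\big).
\end{aligned}
$$

With $y=Y(x^\pm,u)$, $\mu=M(x^\pm,\lambda)$, and $\varphi=\lambda+g'(x^-)^\top\mu$, we further set

$$
\begin{aligned}
F(x^\pm,u)&=f(x^+,y,u),\\
\Lambda(x^\pm,u,\lambda)&=\nabla_xf_0(x^+,y,u)+f_x'(x^+,y,u)^\top\varphi+W(x^\pm,\mu)f(x^+,y,u),\\
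S(x^\pm,\lambda)&=r(x^+)+C(x^+)^\top\varphi .
\end{aligned}
$$

None of these five functions depends on $h$. Each is affine in $u$ and, separately, in $\lambda$, with coefficients that are Lipschitz continuous in $x^\pm\in\mathcal K$. We extend the coefficients to bounded Lipschitz functions on $\mathbb R^{2n_x}$. For an arbitrary $u\in\mathcal U$, piecewise constant or not, we consider the system

$$
\dot x=F(x^\pm,u),\qquad x(0)=\hat x(0),\qquad y=Y(x^\pm,u),\tag{4.2}
$$

$$
-\dot\lambda=\Lambda(x^\pm,u,\lambda^-),\qquad\lambda(1)=0,\qquad\mu=M(x^\pm,\lambda^-),\qquad\sigma=S(x^\pm,\lambda^-).\tag{4.3}
$$

### 4.2. Existence and Stability

Our only stability tool is the following version of the Picard–Lindelöf theorem, proved in Appendix A.2.

**Lemma 4.1.** *Let $\Phi\colon[0,1]\times\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ be measurable in $t$, with $\Phi(\cdot,0,0)\in L_1^n$ and*

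$$
|\Phi(t,\xi_1,\xi_2)-\Phi(t,\zeta_1,\zeta_2)|\le L\max\{|\xi_1-\zeta_1|,|\xi_2-\zeta_2|\}
$$

*for some $L>0$. Let $\tau\in\{0,1\}$, $w_\tau\in\mathbb R^n$, and $0\le6Lh\le1$. Then $\dot w=\Phi(t,w^\pm)$, $w(\tau)=w_\tau$ has exactly one solution in $W_{1,1}^n$. Every $v\in W_{1,1}^n$ with $v(\tau)=w_\tau$ satisfies*

$$
\|w-v\|_{1,1}\le\Gamma\,\|\dot v-\Phi(\cdot,v^\pm)\|_1,
$$

*where $\Gamma$ depends only on $L$.*

For $h>0$, let $\Pi_hu$ be the piecewise constant function with the same cell averages as $u$. It belongs to $\mathcal U$ if $u$ does.

**Lemma 4.2.** *Let (A1) and (A2) be satisfied, and let $h\ge0$ be sufficiently small. Then, for every $u\in\mathcal U$, system (4.2), (4.3) has exactly one solution $(x_{h,u},y_{h,u},\lambda_{h,u},\mu_{h,u},\sigma_{h,u})$. For $u,v\in\mathcal U$ we have*

$$
\begin{aligned}
&\|x_{h,u}-x_{0,v}\|_{1,1}+\|y_{h,u}-y_{0,v}\|_1+\|\lambda_{h,u}-\lambda_{0,v}\|_{1,1}\\
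&\qquad+\|\mu_{h,u}-\mu_{0,v}\|_\infty+\|\sigma_{h,u}-\sigma_{0,v}\|_\infty\le\Gamma\big(h+\|u-v\|_1\big),
\end{aligned}\tag{4.4}
$$

$$
\|x_{h,u}-x_{h,v}\|_\infty+\|y_{h,u}-y_{h,v}\|_\infty\le\Gamma\|u-v\|_\infty.\tag{4.5}
$$

*If $h>0$, then $\sigma_{h,u}$ is piecewise constant and $\sigma_{h,u}=\sigma_{h,\Pi_hu}$.*

*Proof.* Since $U$ and the coefficients are bounded, Lemma 4.1 applies first to $x$ and then to $\lambda$, with $L$ independent of $h$ and $u$. Comparison with the zero function shows that $\lambda_{h,u}$ is uniformly bounded. Hence $\dot x_{h,u}$ and $\dot\lambda_{h,u}$ are uniformly bounded, and we may treat $Y,M,F,\Lambda,S$ as Lipschitz continuous in all arguments.

Put $\tilde x=x_{0,v}$, $\tilde\lambda=\lambda_{0,v}$, and $\kappa=h+\|u-v\|_1$. Rounding the time argument changes $\tilde x$ and $\tilde\lambda$ by at most $\Gamma h$. Therefore

$$
|\dot{\tilde x}-F(\tilde x^\pm,u)|=|F(\tilde x,\tilde x,v)-F(\tilde x^\pm,u)|\le\Gamma\big(h+|u-v|\big),
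$$

and Lemma 4.1 gives $\|x_{h,u}-\tilde x\|_{1,1}\le\Gamma\kappa$. In particular, $x_{h,u}^-$ and $x_{h,u}^+$ are uniformly within $\Gamma\kappa$ of $\tilde x$. Consequently,

$$
|\dot{\tilde\lambda}+\Lambda(x_{h,u}^\pm,u,\tilde\lambda^-)|=|\Lambda(x_{h,u}^\pm,u,\tilde\lambda^-)-\Lambda(\tilde x,\tilde x,v,\tilde\lambda)|\le\Gamma\big(\kappa+|u-v|\big),
$$

and Lemma 4.1 gives $\|\lambda_{h,u}-\tilde\lambda\|_{1,1}\le\Gamma\kappa$. The other three bounds in (4.4) follow by substitution into $Y$, $M$, and $S$. The last two are uniform in $t$ because $M$ and $S$ do not depend on $u$.

Likewise, $|\dot x_{h,v}-F(x_{h,v}^\pm,u)|\le\Gamma|u-v|$, and Lemma 4.1 yields (4.5).

Finally, let $h>0$. On each cell, $x_{h,u}^\pm$ and $\lambda_{h,u}^-$ are constant, and hence so is $\sigma_{h,u}$. Since $F$ and $\Lambda$ are affine in $u$, their cell integrals do not change when $u$ is replaced by $\Pi_hu$. Thus the piecewise linear interpolants of $x_{h,u}$ and $\lambda_{h,u}$ solve the differential equations for the control $\Pi_hu$. They have the same grid values, so $\sigma_{h,\Pi_hu}=\sigma_{h,u}$. ∎

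### 4.3. Relation to Problems (OCP) and (DOCP)

Differentiating $g(\hat x)=0$ gives $\hat y=Y(\hat x,\hat x,\hat u)$, so $(\hat x,\hat y)=(x_{0,\hat u},y_{0,\hat u})$. By (4.4), we can fix $\varepsilon\in(0,1]$ such that $\|x_{h,u}-\hat x\|_\infty\le\nu$ for all small $h\ge0$ and all $u$ in the convex set

$$
\mathcal B_0=\{u\in\mathcal U\mid\|u-\hat u\|_1\le\varepsilon\}.
$$

For $h>0$, let $\mathcal B_h$ consist of the elements of $\mathcal B_0$ that are constant on each cell. We take $h$ so small that $\hat x$ varies by at most $\nu$ on each cell. Then $\|x-\hat x\|_\infty\le\nu$ implies $x^\pm(t)\in\mathcal K$, so the extension of the coefficients plays no further role.

**Lemma 4.3.** *Let (A1) and (A2) be satisfied, let $h\ge0$ be sufficiently small, and let $u\in\mathcal B_h$.*

*(i) The triple $(x_{h,u},y_{h,u},u)$ is feasible, for (OCP) if $h=0$ and for (DOCP) if $h>0$. It is the only feasible triple with control $u$ and $\|x-\hat x\|_\infty\le\nu$.*

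*(ii) Along this triple, $(\lambda_{h,u},\mu_{h,u})$ is the only solution of (2.7), and $\sigma_{h,u}=\nabla_u\mathcal H_h$.*

*Proof.* If $h>0$, the right hand sides in (4.2), (4.3) are constant on each cell, so the solution has the form required in Section 2.2.

(i) Let $\dot x=f(x^+,y,u)$ and $\|x-\hat x\|_\infty\le\nu$. By (4.1), the conditions $g(x(0))=0$ and $D(x(0)-x^0)=0$ say that $G(\hat x(0),x(0))$ and $D$ annihilate $x(0)-\hat x(0)$. By the choice of $\nu$, they are equivalent to $x(0)=\hat x(0)$.

Next, $g(x)$ is constant on the grid ($h>0$), or on $[0,1]$ ($h=0$), if and only if $G(x^\pm)f(x^+,y,u)=0$. This follows from (4.1) and from the chain rule, respectively. The last equation means $y=Y(x^\pm,u)$. Hence feasibility is equivalent to (4.2).

(ii) Along the triple we have $x^+-hf(x^+,y,u)=x^-$. We differentiate (2.4) and use (4.1) if $h>0$, and we differentiate (2.1) if $h=0$. With $\varphi=\lambda^-+g'(x^-)^\top\mu$, both cases give

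$$
\nabla_x\mathcal H_h=\nabla_xf_0+f_x'^\top\varphi+W(x^\pm,\mu)f,\qquad\nabla_y\mathcal H_h=q+B^\top\varphi,\qquad\nabla_u\mathcal H_h=r+C^\top\varphi,
$$

where the data are evaluated at $(x^+,y,u)$. Thus $\nabla_y\mathcal H_h=0$ means $\mu=M(x^\pm,\lambda^-)$, and then $\nabla_x\mathcal H_h=\Lambda$ and $\nabla_u\mathcal H_h=S$. Hence (2.7) is equivalent to the equations for $\lambda$ and $\mu$ in (4.3). ∎

In particular, $(\hat\lambda,\hat\mu,\hat\sigma)=(\lambda_{0,\hat u},\mu_{0,\hat u},\sigma_{0,\hat u})$.

## 5. Gradient and Growth of the Reduced Objective

For $u\in\mathcal B_h$, we write $z_u=(x_{h,u}^+,y_{h,u},u)$ and define the reduced objective

$$
J_h(u)=\int_0^1f_0(z_u)\,\mathrm dt .
$$

One identity yields both its gradient and its growth.

**Lemma 5.1.** *Let (A1) and (A2) be satisfied, let $h\ge0$ be sufficiently small, and let $u,v\in\mathcal B_h$. With $H(z)=\mathcal H_h(z,\lambda_{h,u}^-,\mu_{h,u})$ we have*

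$$
J_h(v)-J_h(u)=\langle\sigma_{h,u},v-u\rangle+\int_0^1R\,\mathrm dt,\qquad R=H(z_v)-H(z_u)-\nabla H(z_u)^\top(z_v-z_u).\tag{5.1}
$$

*Moreover, for $u_\theta=u+\theta(v-u)$ and $\theta\in[0,1]$,*

$$
\frac{\mathrm d}{\mathrm d\theta}J_h(u_\theta)=\langle\sigma_{h,u_\theta},v-u\rangle.\tag{5.2}
$$

*Proof.* Put $\Delta x=x_{h,v}-x_{h,u}$ and $\lambda=\lambda_{h,u}$. By Lemma 4.3(i), $\tilde g_h$ vanishes at $z_u$ and $z_v$, and $f(z_v)-f(z_u)=\Delta\dot x$. By Lemma 4.3(ii), $\nabla H(z_u)=(-\dot\lambda,0,\sigma_{h,u})$. Hence

$$
f_0(z_v)-f_0(z_u)=H(z_v)-H(z_u)-(\lambda^-)^\top\Delta\dot x=R+\sigma_{h,u}^\top(v-u)-\big[\dot\lambda^\top\Delta x^++(\lambda^-)^\top\Delta\dot x\big].
$$

For $h=0$, the bracket is the derivative of $\lambda^\top\Delta x$. For $h>0$, its integral over a cell is the increment of $\lambda^\top\Delta x$ on that cell. Since $\Delta x(0)=0$ and $\lambda(1)=0$, its integral over $[0,1]$ vanishes. This proves (5.1).

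Now fix $h$ and $u$. The values of $x_{h,u}^\pm$ stay at distance at least $\frac12$ from the complement of $\mathcal M$, so $\nabla H$ is Lipschitz continuous near $z_u(t)$, uniformly in $t$. By (4.5), $\|R\|_\infty\le c\|v-u\|_\infty^2$ for small $\|v-u\|_\infty$, where $c$ may depend on $h$ and $u$. Applying this to the pair $u_\theta,u_{\theta'}$ and letting $\theta'\to\theta$ gives (5.2). ∎

The next lemma concerns only the continuous problem. It is the only place where (A3) and (A4) are needed.

**Lemma 5.2.** *Let (A1)–(A4) be satisfied. After decreasing $\varepsilon$, we have*

$$
J_0(u)-J_0(\hat u)\ge\frac{\eta_1}2\|u-\hat u\|_1^2\qquad\text{for all }u\in\mathcal B_0.\tag{5.3}
$$

*Proof.* Put $\delta u=u-\hat u$, $d=\|\delta u\|_1$, $\Delta x=x_{0,u}-\hat x$, and $\Delta y=y_{0,u}-\hat y$. By (4.4), $\|\Delta x\|_\infty+\|\Delta y\|_1\le\Gamma d$.

We apply (5.1) with $h=0$ and base point $\hat u$. The function $\mathcal H$ is affine in $(y,u)$, and its coefficients have Lipschitz continuous second derivatives in $x$. By Taylor's theorem, $R$ equals the integrand of $\mathcal P(\Delta x,\Delta y,\delta u)$ up to $O\big(|\Delta x|^2(|\Delta x|+|\Delta y|+|\delta u|)\big)$. Thus

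$$
J_0(u)-J_0(\hat u)=\langle\hat\sigma,\delta u\rangle+\mathcal P(\Delta x,\Delta y,\delta u)+O(d^3).\tag{5.4}
$$

It remains to replace $(\Delta x,\Delta y)$ by a solution of (3.2). The functions $\bar F(x,u)=F(x,x,u)$ and $\bar Y(x,u)=Y(x,x,u)$ are affine in $u$, and their coefficients have Lipschitz continuous derivatives for $|x-\hat x(t)|\le2\nu$. Define $(\delta x,\delta y)$ by

$$
\delta\dot x=\bar F_x'[t]\,\delta x+\bar F_u'[t]\,\delta u,\qquad\delta x(0)=0,\qquad\delta y=\bar Y_x'[t]\,\delta x+\bar Y_u'[t]\,\delta u.\tag{5.5}
$$

We differentiate the identities $\bar F=f(x,\bar Y,u)$ and $g'(x)\bar F=0$ at $(\hat x,\hat u)$ in the direction $(\delta x,\delta u)$. The first gives the differential equation in (3.2). The second gives

$$
0=g''(\hat x)(\delta x,\dot{\hat x})+g'(\hat x)\,\delta\dot x=\frac{\mathrm d}{\mathrm dt}\big(g'(\hat x)\,\delta x\big).
$$

Since $\delta x(0)=0$, the triple $(\delta x,\delta y,\delta u)$ satisfies (3.2).

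By Taylor's theorem, $(\Delta x,\Delta y)$ satisfies (5.5) up to residuals $O\big(|\Delta x|(|\Delta x|+|\delta u|)\big)$, whose $L_1$-norm is $O(d^2)$. Lemma 4.1 with $h=0$ therefore gives

$$
\|\Delta x-\delta x\|_\infty+\|\Delta y-\delta y\|_1\le\Gamma d^2 .
$$

As $\mathcal P$ is a bounded quadratic form on $L_\infty^{n_x}\times L_1^{n_y}\times L_1^{n_u}$, we may replace $(\Delta x,\Delta y)$ by $(\delta x,\delta y)$ in (5.4). Then (3.1) and (A4) yield

$$
J_0(u)-J_0(\hat u)\ge\Big(\eta_1-\frac{\eta_2}2-\Gamma d\Big)d^2,
$$

and (5.3) follows once $2\Gamma\varepsilon\le\eta_1-\eta_2$. ∎

## 6. Error Estimates for Local Solutions

*Proof of Theorem 3.2.* Since $\Pi_h\hat u\to\hat u$ in $L_1^{n_u}$, we have $\Pi_h\hat u\in\mathcal B_h$ for small $h>0$. The set $\mathcal B_h$ is compact and finite dimensional, and $J_h$ is continuous on it by (4.5). Hence $J_h$ has a minimizer on $\mathcal B_h$. By Lemma 4.3(i), these minimizers correspond exactly to the minimizers of (DOCP) subject to (3.3). Let $\hat u_h$ be any of them, and let $(\hat x_h,\hat y_h,\hat\lambda_h,\hat\mu_h)$ be given by (4.2), (4.3) with $u=\hat u_h$.

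For $\theta\in[0,1]$, set

$$
u_\theta=\hat u+\theta(\hat u_h-\hat u),\qquad\psi(\theta)=J_0(u_\theta)-J_h(\Pi_hu_\theta).
$$

This is well defined, since $u_\theta\in\mathcal B_0$ and $\Pi_hu_\theta=\Pi_h\hat u+\theta(\hat u_h-\Pi_h\hat u)\in\mathcal B_h$ by convexity. By Lemma 4.2, $\sigma_{h,\Pi_hu_\theta}=\sigma_{h,u_\theta}$. This function is piecewise constant, hence orthogonal to $\hat u-\Pi_h\hat u$. So (5.2), followed by (4.4) with $u=v=u_\theta$, gives

$$
\psi'(\theta)=\langle\sigma_{0,u_\theta}-\sigma_{h,u_\theta},\hat u_h-\hat u\rangle\le\Gamma h\,\|\hat u_h-\hat u\|_1 .
$$

Using (5.3), the inequality $J_h(\hat u_h)\le J_h(\Pi_h\hat u)$, and the mean value theorem, we obtain

$$
\frac{\eta_1}2\|\hat u_h-\hat u\|_1^2\le J_0(\hat u_h)-J_0(\hat u)\le\psi(1)-\psi(0)\le\Gamma h\,\|\hat u_h-\hat u\|_1 .
$$

Thus $\|\hat u_h-\hat u\|_1\le\Gamma h$, and (4.4) with $u=\hat u_h$, $v=\hat u$ proves (3.4).

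For small $h$, (3.4) shows that both inequalities in (3.3) are strict. Therefore $(\hat x_h,\hat y_h,\hat u_h)$ is a local solution of (DOCP). By Lemma 4.3(ii), $(\hat\lambda_h,\hat\mu_h)$ is the only solution of (2.5).

Finally, let $v\in\mathcal U$ be constant on each cell. Then $\hat u_h+\theta(v-\hat u_h)\in\mathcal B_h$ for small $\theta>0$, so (5.2) gives $\langle\sigma_{h,\hat u_h},v-\hat u_h\rangle\ge0$. Letting $v$ differ from $\hat u_h$ on a single cell and using $\sigma_{h,\hat u_h}=\nabla_u\mathcal H_h$ yields (2.6). ∎

**Remark 6.1.**

(i) The continuous necessary conditions follow in the same way, from (A1) and (A2) alone. Lemma 4.3(ii) provides the unique solution of (2.2). By (4.4) and Lemma 4.3(i), $\hat u$ is a local minimizer of $J_0$ in $L_1^{n_u}$. Hence (5.2) gives $\langle\hat\sigma,v-\hat u\rangle\ge0$ for all $v\in\mathcal U$, which is (2.3).

(ii) The proof uses (A3) and (A4) only through (5.3), and the value of the constant there is irrelevant. Theorem 3.2 therefore holds under (A1), (A2), and any growth condition $J_0(u)-J_0(\hat u)\ge c\|u-\hat u\|_1^2$ with $c>0$ on an $L_1$-neighborhood of $\hat u$ in $\mathcal U$. In particular, $\eta_2<2\eta_1$ suffices in (A4). The same factor two appears in the growth result [5, Theorem 2.4].

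(iii) Our argument compares objective values and so concerns discrete minimizers, as Theorem 3.2 does. It does not reprove the sub-regularity result [15, Theorem 4.2], which served there as a tool and also applies to stationary points.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

By (A3), each $\hat\sigma_j$ has finitely many zeros and grows at least linearly within distance $\rho$ of them. Elsewhere, $|\hat\sigma_j|$ is bounded away from zero by continuity. Hence there is $c>0$ such that the set $\{|\hat\sigma_j|\le s\}$ has measure at most $cs$ for all $s>0$ and all $j$.

Let $u\in\mathcal U$, $\delta u=u-\hat u$, $d_j=\|\delta u_j\|_1$, and $b=|b_u-b_\ell|$. Since $U$ is a box, (2.3) gives $\hat\sigma_j\,\delta u_j\ge0$. If $d_j>0$, we take $s=d_j/(2bc)$ and obtain

$$
\int_0^1\hat\sigma_j\,\delta u_j\,\mathrm dt\ge s\int_{\{|\hat\sigma_j|>s\}}|\delta u_j|\,\mathrm dt\ge s(d_j-bcs)=\frac{d_j^2}{4bc}.
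$$

Summing over $j$ and using $\|\delta u\|_1^2\le n_u\sum_jd_j^2$ gives (3.1) with $\eta_1=1/(4bcn_u)$. ∎

### A.2. Proof of Lemma 4.1

On the space of continuous functions, we use Bielecki's weighted norm $\|w\|_*=\max_t\mathrm e^{-6L|t-\tau|}|w(t)|$ and the operator

$$
(\mathcal Tw)(t)=w_\tau+\int_\tau^t\Phi(s,w^\pm(s))\,\mathrm ds .
$$

Since $6Lh\le1$, both $|w^-(s)|$ and $|w^+(s)|$ are at most $\mathrm e^{1+6L|s-\tau|}\|w\|_*$. Integration shows that $\mathcal T$ has Lipschitz constant $\mathrm e/6<\frac12$. Its unique fixed point $w$ is the unique solution.

Let $\omega=\|\dot v-\Phi(\cdot,v^\pm)\|_1$. Then $\|v-\mathcal Tv\|_*\le\omega$, and so $\|w-v\|_*\le\frac12\|w-v\|_*+\omega$. It follows that $\|w-v\|_\infty\le2\mathrm e^{6L}\omega$. The differential equation then gives $\|\dot w-\dot v\|_1\le L\|w-v\|_\infty+\omega$, which proves the estimate. ∎
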